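# On shadow prices and market selection in general equilibrium with transaction costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shadow prices turn portfolio choice under proportional transaction costs into a frictionless problem. Here they are used to determine the asset prices themselves. We consider an exchange economy whose dividend is a geometric Brownian motion. Two equally impatient logarithmic investors disagree about its growth rate by less than its variance rate, and the stock is traded at a proportional cost which the exchange collects in shares. For every cost level, we construct a Radner equilibrium with endogenous stock price and interest rate.

In this equilibrium the market need not select the more accurate belief. If the cost is small and the true growth rate is close to the average of the two beliefs, each investor is driven out with positive probability. On an explicit set of parameters, the optimist is driven out almost surely, even if her belief is exactly right.

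## 1. Introduction

Much of asset pricing rests on a simple economy in which a few investors trade a claim to a dividend stream and a riskless loan. Suppose that there are two logarithmic investors with the same impatience rate $\delta$ and different beliefs about the growth of the dividend $D$. Without frictions the equilibrium is explicit [9]. The stock costs $D/\delta$, the optimist borrows from the pessimist, and the investor whose belief is closer to the truth eventually consumes everything. The last statement is an instance of the market selection theorems of [2, 20].

This equilibrium involves trading of infinite variation, which any proportional cost rules out. For *given* Black–Scholes prices, the optimal response to such a cost was found by Davis and Norman [8]. Kallsen and Muhle-Karbe [16] solved the logarithmic case anew by constructing a *shadow price*, a frictionless price inside the spread which leads to the same decisions. Their derivation rests on two observations: a logarithmic investor consumes a fixed fraction of her shadow wealth, and a shadow price cannot have a singular part. The method was extended to power utility in [6, 13].

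Much less is known when prices have to clear the market. Economies with wealth effects and aggregate risk have been studied numerically in discrete time [3, 4, 12]. Existence results for proportional costs in continuous time are available in stylized models, typically with exponential or quadratic preferences [5, 18, 19, 21, 22]. Small costs are treated asymptotically in [14]. Gonon, Muhle-Karbe and Shi [11] solve a mean–variance model with exogenous volatility and interest rate. For endogenous volatility they describe well-posedness of their system as open, except for quadratic costs and similar risk aversions [15]. The idea of giving each investor her own shadow price in equilibrium appears in [3, 22].

In this paper we solve the two-investor logarithmic economy with a relative spread $\varepsilon$ of arbitrary size. The dividend is a geometric Brownian motion with volatility $\sigma$, and the believed growth rates satisfy $0<\mu_1-\mu_2<\sigma^2$. We obtain the following results.

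- For every $\varepsilon\in(0,1)$ there is an equilibrium, adapted to the dividend, in which the markets for goods, loans and shares clear (Theorem 4.7). Its transaction prices are explicit functions of the dividend and the holdings.
- If $\mu_1-\mu_2\le\delta\varepsilon$, $\varepsilon\le1/12$ and $40\delta\varepsilon^2\le\sigma^2$, the optimist's consumption share in this equilibrium tends to zero almost surely, whatever the true growth rate is (Theorem 5.1).
- For small $\varepsilon$, there is an interval of true growth rates, of length of order $\varepsilon^{2/3}$, on which either investor is driven out with positive probability (Theorem 5.2).

Selection is known to fail in some incomplete markets [2]. Here it fails although the traded assets span all risk, and the spread is the only cause.

The two observations of [16] make the problem tractable. The first pins down the holdings-weighted average of the two shadow prices. The second gives boundary conditions in which the holdings enter only as a parameter. The equilibrium therefore splits into a family of free boundary problems for an ordinary differential equation. These do not come from a single concave maximization, and either boundary may disappear when the cost is large. We handle both difficulties with an explicit invariant cone for the linearized equation.

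The construction uses logarithmic utility, the common impatience rate and the collection of the cost in shares. We prove uniqueness for the free boundary problems, but we do not claim that the equilibrium is unique.

Section 2 describes the economy and Section 3 derives the free boundary problems heuristically. Section 4 constructs the equilibrium, and Section 5 treats market selection.

## 2. The equilibrium problem with transaction costs

Let $W$ be a standard Brownian motion with its augmented natural filtration. Each share of the stock pays a perishable good at the rate
$$D_t=D_0\exp\big((\mu-\sigma^2/2)t+\sigma W_t\big),\qquad D_0,\sigma>0,\ \mu\in\mathbb R.$$
Investor $i\in\{1,2\}$ believes that the growth rate is $\mu_i$, where $\mu_1>\mu_2$. We call investor 1 the *optimist* and investor 2 the *pessimist*. The density process of belief $i$ and the corresponding Brownian motion are
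$$Y^i:=\mathscr E\Big(\frac{\mu_i-\mu}{\sigma}W\Big),\qquad W^i_t:=W_t-\frac{\mu_i-\mu}{\sigma}t.$$
Investor $i$ starts with $k^i_{0-}>0$ shares and nothing in the bank. The bank account is in zero net supply, and all prices are quoted in its units. Fix the relative spread $\varepsilon\in(0,1)$ and the impatience rate $\delta>0$.

**Definition 2.1.** A *price system* consists of positive continuous adapted bid and ask prices with $\underline S=(1-\varepsilon)\overline S$, and a price $G$ of the good such that $\log G$ is adapted, right-continuous and of finite variation.

Thus $1/G$ is the value of the bank account in goods. Its finite variation means that loans are locally riskless.

**Definition 2.2.** A *plan* $(b,k,c)$ consists of a bank position $b$, a number of shares $k=k_{0-}+k^\uparrow-k^\downarrow$, and a consumption rate $c\ge0$. Here $b,k$ are adapted, right-continuous and of finite variation, and $c$ is progressively measurable and locally integrable. The plan is *admissible* for investor $i$ if $(b_{0-},k_{0-})=(0,k^i_{0-})$,
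$$db=\underline S\,dk^\downarrow-\overline S\,dk^\uparrow+G(kD-c)\,dt,\tag{2.1}$$
and $b+k^+\underline S-k^-\overline S\ge0$. It is *optimal* if it maximizes
$$E\int_0^\infty e^{-\delta t}\,Y^i_t\log c_t\,dt$$
among admissible plans. The expectation is set to $-\infty$ if the negative part is not integrable.

**Definition 2.3.** An *equilibrium* is a price system together with optimal plans $(b^i,k^i,c^i)$ such that
$$b^1+b^2=0,\qquad c^1+c^2=(k^1+k^2)D,\qquad k^{1\uparrow}+k^{2\uparrow}=(1-\varepsilon)(k^{1\downarrow}+k^{2\downarrow}).\tag{2.2}$$

The last condition describes an exchange which buys shares at the bid and resells the fraction $1-\varepsilon$ of them at the ask. It breaks even in cash, keeps the remaining shares and consumes their dividends. Equivalently, the fraction $\varepsilon$ is lost in transit, as in [10].

Throughout, we write
$$\gamma:=\frac{\mu_1-\mu_2}{\sigma^2},\qquad\rho:=\frac{\delta}{\sigma^2},\qquad\Lambda:=-\log(1-\varepsilon),\qquad \ell(x):=\log\frac{x}{1-x},$$
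and define $q\in\mathbb R$ by $\mu=q\mu_1+(1-q)\mu_2$. Then $dW^1=dW-\sigma\gamma(1-q)\,dt$ and $dW^2=dW+\sigma\gamma q\,dt$.

## 3. Heuristic derivation of the equilibrium

This section motivates the construction and fixes notation.

Suppose that investor $i$ has a shadow price $\widetilde S^i$, and let $V^i:=b^i+k^i\widetilde S^i$ be her shadow wealth. The frictionless theory of logarithmic utility suggests
$$Gc^i=\delta V^i,\qquad \frac{dV^i}{V^i}=(\sigma^2\theta_i^2-\delta)\,dt+\sigma\theta_i\,dW^i\tag{3.1}$$
for some processes $\theta_i$. Put $V:=V^1+V^2$ and
$$\varphi:=\frac{k^1}{k^1+k^2},\qquad\omega:=\frac{V^1}{V},\qquad m:=\frac{k^1\widetilde S^1}{V},\qquad y:=m-\omega.$$
These are the optimist's fractions of the shares, of wealth and of the value of the stock, and her debt relative to total wealth. We also set
$$\psi:=\ell(\varphi),\qquad\eta:=\ell(\omega),\qquad C:=\ell(m)-\psi .$$
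Then $C=\log(\widetilde S^1/\widetilde S^2)$. Both shadow prices lie in the spread, so $|C|\le\Lambda$. Equivalently $m_-\le m\le m_+$, where $\ell(m_\pm):=\psi\pm\Lambda$. The optimist can buy only if $C=\Lambda$ and sell only if $C=-\Lambda$.

Clearing of the goods market gives $\delta V=GD(k^1+k^2)$. Hence $V$ has volatility $\sigma$, that is, $\omega\theta_1+(1-\omega)\theta_2=1$. We may therefore write
$$\theta_1=\frac n\omega,\qquad\theta_2=\frac{1-n}{1-\omega},\tag{3.2}$$
where $n$ is the optimist's share of aggregate risk. The following abbreviations are used from now on:
$$\begin{gathered}v:=n-\omega,\quad p:=n-m,\quad w:=\omega(1-\omega),\quad\nu:=n(1-n),\quad N:=\ell(n),\\ s:=\frac vw=\theta_1-\theta_2,\quad A:=\frac\nu v,\quad B:=2n-1,\quad\kappa:=\frac{2\rho(m-\varphi)}{yA},\quad g:=2\gamma-2s-\kappa.\end{gathered}$$
By (3.1) and (3.2),
$$\frac{dV}{V}=\big(\sigma^2(1+vs+\gamma(q-n))-\delta\big)dt+\sigma\,dW.\tag{3.3}$$
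Between trades, (2.1) reads $d(yV)=\delta(\omega-\varphi)V\,dt$. So $u:=\log y$ satisfies
$$du=-\sigma\,dW+\frac{\sigma^2}2\alpha\,dt,\qquad\alpha:=\kappa A-1-2vs+2\gamma(n-q).\tag{3.4}$$

Now guess that, for fixed $\varphi$, the quantities $\omega,m,n$ are functions of $u$. Compute $d\eta$ once from (3.1) and once from (3.4). With a dot denoting $d/du$, the two results agree if
$$\dot\omega=-v,\qquad\dot m=-p,\qquad\dot n=\nu g.\tag{3.5}$$

As in [16], neither shadow price should have a singular part. So $C$ must stay in $[-\Lambda,\Lambda]$ without local time, and its volatility has to vanish at the endpoints:
$$p=0\quad\text{when }|C|=\Lambda.\tag{3.6}$$
No derivative with respect to $\varphi$ occurs in (3.5) or (3.6). We can thus solve this free boundary problem separately for each $\varphi$. The amount traded at the boundary is then determined by the requirement that $\omega$ has no singular part either.

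Two degenerate cases must be allowed. If $y\to0$ before $C$ reaches $\Lambda$, the optimist does not buy at these holdings. If $\omega\to0$ before $C$ reaches $-\Lambda$, she does not sell.

## 4. Construction of the shadow price processes

We first solve the free boundary problems. We then build the state process, define the shadow prices and verify optimality.

**Standing assumption.**
$$0<\mu_1-\mu_2<\sigma^2,\quad\text{that is,}\quad0<\gamma<1.\tag{4.1}$$

Without costs, a pessimist of negligible wealth holds the fraction $1-\gamma$ of it in stock. So (4.1) is the counterpart of the standing assumption in [16].

The right-hand side of (3.5) is smooth on $\{0<\omega<1,\ y>0\}$, and $\dot y=y$. Direct calculation gives
$$s(A+B)=1+vs,\qquad s(A+v)=1+(1-2\omega)s=\theta_1+\theta_2-1,\qquad s(A+n)=\theta_1,\tag{4.2}$$
and, along solutions,
$$\begin{gathered}\dot p=\nu g+p,\qquad\dot s=s\big(gA+s(A+v)\big),\qquad\dot\kappa=\kappa g(A+B)-\frac{2\rho p}{yA},\\ \frac d{du}(N-2\eta-2\gamma u)=-\kappa.\end{gathered}\tag{4.3}$$
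Below, $K$ denotes a positive constant which may change from line to line.

**Definition 4.1.** Fix $\psi\in\mathbb R$. An *arc* is a maximal piece of an orbit of (3.5) which lies in
$$\mathscr G:=\{0<\omega<m<n<1,\ |C|<\Lambda\}$$
and meets $\{m=\varphi\}$. Along an arc, $\omega$ and $m$ increase as $u$ decreases. We call this direction *upward*.

The upper end is *singular* if $y\to0$ along the arc. The lower end is *singular* if $\omega\to0$. Any other end is a boundary point of $\mathscr G$ with $\omega,y>0$. It is called

- *short* if $p=0$ and $|C|<\Lambda$,
- *regular* if $p=0$ and $|C|=\Lambda$,
- *long* if $p>0$, in which case $|C|=\Lambda$ or $n=1$.

**Proposition 4.2.** *For every $\psi\in\mathbb R$ there is exactly one arc each of whose ends is regular or singular. Its intersection with $\{m=\varphi\}$ is a locally Lipschitz function of $\psi$.*

*Proof.* We label an arc by the value $z=(u,N,\psi)$ at its intersection with $\{m=\varphi\}$. The labels form the set $\{e^u<\varphi,\ N>\psi\}$. We have $\kappa>0$ on the upper half of an arc and $\kappa<0$ on the lower half.

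*Step 1.* We collect some facts about the ends. If $p=\dot p=0$, then $g=0$, and (4.3) gives
$$\ddot p=-2\nu s^2(A+v)<0.\tag{4.4}$$
Hence $\dot p\ne0$ at short and regular ends. More precisely, $g>0$ at an upper end of this kind and $g<0$ at a lower one. At a long end the orbit crosses $|C|=\Lambda$ or $n=1$ transversally. It follows that being short and being long are open conditions on $z$.

If the upper end is singular, then
$$\kappa\le2\gamma\quad\text{on the arc.}\tag{4.5}$$
Indeed, $\kappa>2\gamma$ implies $g<0$ and $\dot\kappa<0$. So $\kappa$ would keep increasing upward and $\dot N=g$ would stay below a negative constant. Then $n\to1$ as $u\to-\infty$, and $\dot m=-p$ would force $m$ above $m_+$.

On the lower half $v\ge y\ge1/K$, and
$$-\frac{dn}{d\omega}=-\frac{2\nu}w+2\gamma A+\frac{2\rho(\varphi-m)}y\le-\frac{2m_-(1-n)}\omega+K.\tag{4.6}$$
If $m_-(1-n)>K\omega$ at some point, this persists downward and $1-n$ grows at least like $\omega^{-m_-}$. Therefore
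$$n\to1\quad\text{at a singular lower end.}\tag{4.7}$$

*Step 2.* We now find an invariant cone. Let $(H,\xi)$ be a first variation of $(u,N)$ at fixed $\omega$ and $\psi$. Linearizing $du/d\omega=-1/v$ and $dN/d\omega=-g/v$, and multiplying by $\dot\omega=-v$, gives
$$\dot H=-A\xi,\qquad\dot\xi=-(2\gamma A+\kappa B)\xi+(\kappa-2\rho/A)H.$$
Thus $\zeta:=\xi/H$ solves
$$\dot\zeta=R(\zeta):=A\zeta(\zeta-2\gamma)+\kappa(1-B\zeta)-2\rho/A.$$
Put
$$\widehat\zeta:=\gamma-\tfrac12\max(\kappa,0),\qquad Q:=\dot{\widehat\zeta}-R(\widehat\zeta).$$
On the lower half, $\gamma<1$ and $|B|<1$ give
$$Q=A\gamma^2-\kappa(1-B\gamma)+2\rho/A>0.$$
On the upper half, (4.2) and (4.3) give
$$Q=A\Big(\gamma-\frac\kappa2\Big)^2+\kappa vs+\frac\rho A\Big(2+\frac py\Big)>0.$$
In terms of $X:=\xi-\widehat\zeta H$, the linearized system is
$$\dot H=-A\widehat\zeta H-AX,\qquad\dot X=(A\widehat\zeta-2\gamma A-\kappa B)X-QH.\tag{4.8}$$
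Both off-diagonal coefficients are negative. Consider a nonzero solution with $X\ge0$ at $m=\varphi$. If $H\ge0$ there, then $H>0$ and $X>0$ on the upper half. If $H\le0$ there, then $H<0$ and $X>0$ on the lower half. These signs persist at regular ends.

Finally, a displacement $(\delta u,\delta N,0)$ of the label changes $\omega$ by $-y\,\delta u$. Moving back along the orbit to the original $\omega$ shows that it corresponds to the initial values
$$H=\frac pv\,\delta u,\qquad X=\delta N-\Theta\,\delta u,\qquad\text{where }\Theta:=\gamma+\frac{\gamma y}v-\frac{2y}w.\tag{4.9}$$

*Step 3.* We prove the following comparison statement.

> Let $z_j\ne z_j'$ converge to $z$, and let $(z_j'-z_j)/|z_j'-z_j|$ converge to $(\delta u,\delta N,0)$ with $\delta N\ge\Theta\,\delta u$. Suppose that $\delta u\ge0$ and that the upper end of $z$ is regular or singular. Then, for large $j$, the upper end of $z_j$ is short or that of $z_j'$ is long. The same holds for lower ends if $\delta u\le0$.

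Let $(H,X)$ be the solution of (4.8) determined by (4.9). We write $\Delta$ for a quantity belonging to $z_j'$ minus the same quantity for $z_j$. Note that $|\Delta\varphi|$ and $|\Delta m_\pm|$ are at most $|\Delta\psi|=o(|z_j'-z_j|)$.

*Regular end.* By transversality, the value of $C$ at the zero of $p$ is a smooth function of the label near $z$. The end is short, regular or long according as its modulus is below, equal to or above $\Lambda$. Since $dm/d\omega=0$ at the end, the derivative of this function in the given direction is $yH/(m(1-m))$. By Step 2, its modulus is larger for $z_j'$ than for $z_j$, which proves the claim.

*Singular upper end.* Let $\widehat H$ solve $\dot{\widehat H}=-A\widehat\zeta\widehat H$ with $\widehat H=1$ at $m=\varphi$. By (4.5), $\widehat H\ge1$ on the upper half. From (4.8),
$$\frac d{du}\frac H{\widehat H}=-A\frac X{\widehat H},\qquad\frac d{du}\frac X{\widehat H}\le-\kappa(A+B)\frac X{\widehat H}.$$
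For small $y$ we have $A\ge1/K$ by (4.5), and
$$\kappa(A+B)=\frac{2\rho(m-\varphi)(w+v^2)}{y\nu}\ge\frac1{Ky}.$$
Hence $H$ grows faster than any power of $1/y$. The variations of $m$ and $p$ at fixed $u$ are $h:=vH\ge yH$ and $-\dot h$. So $-\dot h>h$ at points with arbitrarily small $y$. At such a point and for large $j$,
$$\Delta p>\Delta m>|\Delta\psi|.\tag{4.10}$$

Now write $\dot p=f(m,p,y)-2\rho(m-\varphi)(1+p/y)$, where $f:=2\nu(\gamma-s)+p$. On the upper halves of all arcs near $z$, the function $f$ is uniformly Lipschitz, and $m-\varphi\ge1/K$ for small $y$. As long as (4.10) holds and $y$ is small enough, we obtain
$$-\Delta\dot p\ge\Big(\frac1{Ky}-K\Big)\Delta p>\Delta p=-\Delta\dot m.$$
Thus (4.10) persists upward and $\Delta m$ grows at least like $1/y$. In particular, one of the two arcs ends at a finite $u$. At the first such $u$ we have $\Delta p>0$, $\Delta n>0$ and $\Delta(m-m_+)>0$. If the arc of $z_j'$ ends there, its end is long. If the arc of $z_j$ ends there, then $n<1$ and $m<m_+$ on it, so its end is short.

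*Singular lower end.* By Step 2, $H<0$ and $\zeta<\gamma$ on the lower half. For $0\le\zeta\le\gamma$ we have $R(\zeta)\le(1-\gamma)\kappa$. Moreover $\int\kappa\,du=-\infty$ by the last identity in (4.3), since $\eta\to-\infty$. Hence $\zeta<0$, that is $\xi>0$, at some point. At the corresponding $\omega$ and for large $j$,
$$\Delta n>0,\qquad-\Delta y>|\Delta\psi|.\tag{4.11}$$

These inequalities persist as $\omega$ decreases. Indeed, $-du/d\omega=1/(n-\omega)$ shows that $-\Delta y$ increases while $\Delta n>0$. The term $2\rho(\varphi-m)/y$ in (4.6) is then strictly larger for $z_j'$, so $\Delta n$ cannot reach zero. Moreover, with $n'$ belonging to $z_j'$,
$$-\frac{d\Delta n}{d\omega}\ge\Big(\frac{2(n+n'-1)}w-K\Big)\Delta n.$$
If both ends were singular, (4.7) would make $\Delta n$ unbounded. So one of the arcs ends at some $\omega>0$, and (4.11) gives the claim as before.

*Step 4.* Next we describe the ends by thresholds. Fix $(u,\psi)$ and consider either end as $N$ varies. By Step 3, a value of $N$ with a regular or singular end has short ends just below it and long ends just above it. By the openness in Step 1, there is at most one such value.

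For large $N$ both ends are long. Indeed, the orbit through $n=1$, $m=\varphi$ has $\dot n=0$ and $\ddot n=2\rho pv/y>0$ there, so nearby orbits reach $n=1$ in both directions.

Consequently there are thresholds $N^\pm(u,\psi)\in[\psi,\infty)$ such that the upper $(+)$ or lower $(-)$ end is short for $N<N^\pm$ and long for $N>N^\pm$. If $N^\pm>\psi$, it is regular or singular at $N=N^\pm$. By openness, both thresholds are continuous.

On the orbit through $n=m=\varphi$, (4.4) shows that $p$ becomes negative in at least one direction. For $N$ slightly above $\psi$, the end in this direction is short. Hence
$$\max(N^+,N^-)>\psi.\tag{4.12}$$
The arcs we seek therefore correspond exactly to the zeros of $N^+-N^-$.

*Step 5.* It remains to study these zeros. Fix $\psi$. By Step 3, all Dini derivatives of $N^+$ in $u$ are smaller than $\Theta$ where $N^+>\psi$. All those of $N^-$ are larger than $\Theta$ where $N^->\psi$. So $N^+-N^-$ passes strictly from positive to negative values at each of its zeros, and it has at most one.

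For small $y$ we have $\Theta\ge\gamma/2$. Thus $N^-$ cannot exceed $\psi$ on a whole half-line $(-\infty,u_1]$. By (4.12), $N^+>N^-$ somewhere.

Now let $e^u$ be close to $\varphi$, so that $\eta$ is very negative at $m=\varphi$. Suppose that some such arc has an upper end which is not long. While $\omega\le\varphi/2$ on its upper half, we have $y\ge\varphi/2$ and $s\ge1$, hence $g<0$. By Step 1, $p$ does not vanish there, so the arc reaches $\omega=\varphi/2$. The last identity in (4.3) shows that $N$ is then as large as we please. Since $\dot N\le2\gamma$, we have $p\ge(1-m_+)/2$ on an arbitrarily long $u$-interval. This pushes $m$ beyond $m_+$, a contradiction. Hence $N^+=\psi<N^-$ for such $u$.

So there is exactly one zero, and it depends continuously on $\psi$ because the sign changes there. Suppose that the resulting label is not locally Lipschitz in $\psi$. Then there are labels $z_j\ne z_j'$ of solutions with a common limit whose normalized differences converge to some $(\delta u,\delta N,0)$. Exchanging $z_j$ and $z_j'$ if necessary, we have $\delta N\ge\Theta\,\delta u$. For either sign of $\delta u$, this contradicts Step 3. ∎

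From now on, *the arc* of $\psi$ is the one from Proposition 4.2. Let $I^+$ and $I^-$ be the sets of $\psi$ for which its upper, respectively lower, end is regular. For a function $F$ of the state, $F^\pm(\psi)$ denotes its value at that end.

**Lemma 4.3.** *The sets $I^\pm$ are open, and the end points are locally Lipschitz on them. On $I^+$,*
$$0<s^+<\gamma-\rho\varepsilon,\qquad\tfrac12s^+\le\psi+\Lambda-\eta^+\le-\log(1-\gamma).\tag{4.13}$$
*If $\psi$ increases to the right endpoint $\psi^*\le\infty$ of a component of $I^+$, then $\eta^+\to\psi^*+\Lambda$. If $\psi$ decreases to the left endpoint of a component of $I^-$, then $\eta^-\to-\infty$.*

*Proof.* The first assertion follows from Proposition 4.2 and $\dot p\neq0$ at regular ends. At a regular upper end we have $g>0$, $n=m=m_+$ and
$$\kappa=2\rho(e^\Lambda-1)\varphi/m_+\ge2\rho\varepsilon.$$
This gives the bound on $s^+$. Moreover $\psi+\Lambda-\eta^+=\log(1+s/\theta_2)$ with $1-\gamma<\theta_2<1$, which gives the rest of (4.13).

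At a finite endpoint of a component, the limiting end is singular. By continuous dependence, $y^+\to0$, respectively $\omega^-\to0$. At an infinite endpoint we use (4.13), respectively $\eta^-<\psi-\Lambda$. ∎

The boundaries $\eta^\pm$ are not known to be monotone, so the holdings may have to jump. The next lemma allows for this. Its proof uses a maximal function in Gronwall's inequality, in the spirit of [7].

**Lemma 4.4.** *Let $f$ be bounded and Lipschitz on $\mathbb R^2$, and let $\Psi$ be bounded, monotone and right-continuous on $\mathbb R_+$. Then the Skorokhod equation*
$$dU=\sigma\,dW+f(U,\Psi(L))\,dt+dL,\qquad U_0=L_0=0,$$
*with $U\ge0$ and with $L$ continuous and increasing only on $\{U=0\}$, has a unique strong solution.*

*Proof.* This is a path-dependent equation for $U-L$ with bounded drift. Girsanov's theorem gives a weak solution. By the Yamada–Watanabe theorem it suffices to prove pathwise uniqueness. Put
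$$M(l):=\sup_{l'\ne l}\frac{|\Psi(l')-\Psi(l)|}{|l'-l|}.$$
The Skorokhod map is Lipschitz. So the uniform distance $\Delta_t$ on $[0,t]$ between two solutions $(U,L)$ and $(U',L')$ satisfies
$$\Delta_t\le K\int_0^t\big(1+M(L_r)\big)\Delta_r\,dr.$$
It remains to show that $\int_0^tM(L_r)\,dr<\infty$ almost surely.

By the Hardy–Littlewood inequality, $\{M>a\}$ has measure at most $K/a$. Hence $\sqrt M$ is locally integrable. After a locally equivalent change of measure, $L/\sigma$ is the running maximum of a Brownian motion. Its inverse $T$ is then a stable subordinator of index $1/2$, so
$$E\exp\Big(-\lambda\int_0^lM\,dT\Big)=\exp\Big(-\frac{\sqrt{2\lambda}}\sigma\int_0^l\sqrt{M(l')}\,dl'\Big),$$
where $T$ is parametrized by the level of $L$. Letting $\lambda\downarrow0$ shows that $\int_0^{T_l}M(L_r)\,dr=\int_0^lM\,dT$ is finite. ∎

The same proof applies if $\Psi$ depends measurably on a random parameter independent of $W$.

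We now define the state process $(\omega,m,n,\psi)$. It always lies on the closure of the arc of $\psi$, and it alternates between buying and selling phases.

A *buying phase* starts at the upper end of the arc of some $\psi_0\in I^+$. Let $\psi^*$ be the right endpoint of the component of $\psi_0$. For $\eta^+(\psi_0)\le a<\psi^*+\Lambda$ put
$$\Phi(a):=\inf\{\psi\in(\psi_0,\psi^*):\eta^+(\psi)>a\},\qquad l(a):=\int_{\eta^+(\psi_0)}^a\frac{da'}{s^+(\Phi(a'))},$$
and $\Psi:=\Phi\circ l^{-1}$. By Lemma 4.3, $\Phi$ is well defined and $\eta^+(\Phi(a))=a$. Also $s^+(\Phi(a))\le\min\{1,2(\psi^*+\Lambda-a)\}$, so $\Psi$ is defined on all of $\mathbb R_+$.

A *selling phase* starts at the lower end for some $\psi_0\in I^-$. Here we use $\Phi(a):=\sup\{\psi<\psi_0:\eta^-(\psi)<a\}$ within the component of $\psi_0$, and $l(a):=\int_a^{\eta^-(\psi_0)}da'/s^-(\Phi(a'))$, for $a\le\eta^-(\psi_0)$. The function $\Psi:=\Phi\circ l^{-1}$ is defined on some interval $[0,l^*)$, and $\eta^-(\Psi(l))\to-\infty$ as $l\uparrow l^*$.

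In both cases $\Psi$ is monotone and right-continuous, and
$$\eta^\pm(\Psi(l))=\eta^\pm(\psi_0)\pm\int_0^ls^\pm(\Psi(l'))\,dl'.\tag{4.14}$$
During the phase we set
$$\psi=\Psi(L),\qquad u=u^\pm(\psi)\pm U,\qquad dU=\pm\Big(-\sigma\,dW+\frac{\sigma^2}2\alpha\,dt\Big)+dL.\tag{4.15}$$
Before the opposite end of the arc, $\alpha$ is a locally Lipschitz function of $(U,\psi)$. Lemma 4.4 and localization give a unique maximal strong solution. If it reaches the opposite end and this end is regular, the next phase starts there.

It remains to specify the start. Let $\psi_{0-}:=\log(k^1_{0-}/k^2_{0-})$.

- If $\psi_{0-}\in I^+$, we start a buying phase from $\Phi(\psi_{0-}+\Lambda)$, where $\Phi$ is formed with $\psi_{0-}$. This is an initial bulk trade.
- Otherwise we freeze $\psi=\psi_{0-}$ and solve $dy=-\sigma y\,dW+\frac{\sigma^2}2y(1+\alpha)\,dt$ from $y_0=0$, until a regular lower end is reached. By (4.5), $v/y$ and $\dot n$ are bounded near $y=0$. Hence the drift is Lipschitz there and positive at $0$, so the solution is unique and $y_t>0$ for $t>0$.

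In both cases $C_0=\eta_0-\psi_{0-}$.

This defines the state up to a lifetime $\tau$. It is the first time at which phases accumulate, or a maximal solution ceases to exist without reaching a regular end.

**Lemma 4.5.** *On $[0,\tau)$, define $V^i$ by the stochastic differential equation in (3.1), with (3.2), $V^1_0:=\omega_0$ and $V^2_0:=1-\omega_0$. Let $\widetilde S^i_0:=V^i_0/k^i_{0-}$ and*
$$\frac{d\widetilde S^i}{\widetilde S^i}=(\sigma^2\theta_i\beta_i-d_i)\,dt+\sigma\beta_i\,dW^i,\tag{4.16}$$
*where*
$$\beta_1:=\frac nm,\qquad\beta_2:=\frac{1-n}{1-m},\qquad d_1:=\frac{\delta\varphi}m,\qquad d_2:=\frac{\delta(1-\varphi)}{1-m}.$$
*Put $V:=V^1+V^2$, $k^1:=mV/\widetilde S^1$ and $k^2:=(1-m)V/\widetilde S^2$. Then*
$$V^1=\omega V,\qquad\widetilde S^1=e^C\widetilde S^2,\qquad k^1=e^\psi k^2,$$
*and*
$$\widetilde S^1dk^1=-\widetilde S^2dk^2=V\,d\Gamma,\qquad d(yV)=\delta(\omega-\varphi)V\,dt+V\,d\Gamma.\tag{4.17}$$
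*Here $y_{0-}:=0$, and $\Gamma$ is of finite variation. It increases only on $\{C=\Lambda\}$, decreases only on $\{C=-\Lambda\}$, and $d\Gamma$ is carried by a Lebesgue null set of times.*

*Proof.* Let $F$ be a smooth function of $(\omega,m,n,\psi)$. During a phase,
$$dF=-\sigma\dot F\,dW+\frac{\sigma^2}2(\ddot F+\alpha\dot F)\,dt\pm\dot F\,dL+dF^\pm(\psi).\tag{4.18}$$
This is a formula of Azéma–Yor type [1]. If $\Psi$ in $\psi=\Psi(L)$ is replaced by a step function, then $\psi$ changes only at finitely many zeros of $U$, and Itô's formula applies between them. Approximating $\Psi$ locally uniformly by step functions gives (4.18).

In the frozen initial phase, (4.18) holds without its last two terms. For the functions used below, its coefficients are bounded near $y=0$, because $v/y$ and $\dot n$ are.

For $F=C$, the last two terms in (4.18) vanish, because $\dot C=0$ and $C=\pm\Lambda$ at a regular end. For $F=\eta$ we have $\dot\eta=-s$, and they cancel by (4.14). So $C$ and $\eta$ are Itô processes. By (4.2) and (4.3),
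$$\begin{aligned}\ddot\eta+\alpha\dot\eta&=s\big(1+s(A+v)\big)-2\gamma s(A+n-q)\\&=(\theta_1+\theta_2)(s-\gamma)+(2q-1)\gamma s.\end{aligned}\tag{4.19}$$
Comparison with (3.1) gives $d\eta=d\log(V^1/V^2)$. Hence $V^1=\omega V$, and (3.3) holds.

For $F=m$, the last two terms in (4.18) reduce to $d\Gamma:=dm_\pm(\psi)$. We add the mass needed for the initial bulk trade, so that $\Gamma_0-\Gamma_{0-}=y_0$. Then $\Gamma$ has the stated properties, since $\{U=0\}$ is a Lebesgue null set. Moreover
$$dy=-\sigma y\,dW+\frac{\sigma^2}2y(1+\alpha)\,dt+d\Gamma.$$
Together with (3.3), this yields the second identity in (4.17).

Now use $mV=V^1+yV$ and $(1-m)V=V^2-yV$. We find
$$d(mV)=mV\frac{d\widetilde S^1}{\widetilde S^1}+V\,d\Gamma,\qquad d\big((1-m)V\big)=(1-m)V\frac{d\widetilde S^2}{\widetilde S^2}-V\,d\Gamma.$$
This is the first identity in (4.17). Finally,
$$\log(k^1/k^2)-\psi=C-\log(\widetilde S^1/\widetilde S^2).$$
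The left-hand side is of finite variation and singular with respect to $dt$. The right-hand side is an Itô process starting at zero. Hence both vanish. ∎

**Lemma 4.6.** *Almost surely, $\tau=\infty$.*

*Proof.* By (3.1), the process
$$Z^i_t:=e^{-\delta t}Y^i_t/V^i_t\tag{4.20}$$
is a positive local martingale on $[0,\tau)$. We argue on $\{\tau<\infty\}$.

There $Z^1$ is pathwise bounded, so $V^1$ is bounded away from zero. Since $0<\theta_2\le1$, the process $V^2$ has a positive finite limit at $\tau$. Thus $\omega$ is bounded away from zero and $\theta_1\le1/\omega$ is bounded. It follows that $\eta$ has a finite limit.

We always have $\psi\ge\eta-\Lambda$, and (4.13) bounds $\psi$ from above when it increases. So $\psi$ is bounded and $m$ stays in a compact subset of $(0,1)$. The coefficients in (4.16) are then bounded, and $C$ converges. Each completed buying or selling phase changes $C$ by $2\Lambda$, so there is a last phase. In it $\psi$ is monotone, and hence $\psi,\omega,m,y$ all converge.

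Next, $\alpha$ is bounded below. Indeed, its term $2\rho(m-\varphi)/y$ is negative only on the lower half of the arc, where $y$ is bounded away from zero by Proposition 4.2.

In a buying phase, the Skorokhod formula now shows that $L$ is bounded. In a selling phase it shows that $U$ is bounded, and $L$ stays away from $l^*$ because $\eta$ is bounded. In both cases $\psi$ remains in a compact subset of its component of $I^\pm$, and $y$ has a positive limit. In the frozen initial phase, the latter follows directly from (3.4).

By maximality of the solution, $U$ therefore has a positive limit, $\psi$ is constant shortly before $\tau$, and the state tends to the opposite end of its arc. In the frozen phase it tends to the lower end. Since $\omega$ and $y$ have positive limits, this end is regular. So a new phase starts at $\tau$, a contradiction. ∎

We can now write down the equilibrium. With the processes of Lemma 4.5, put
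$$\begin{gathered}\underline S:=\min(\widetilde S^1,\widetilde S^2),\qquad\overline S:=\frac{\underline S}{1-\varepsilon},\qquad G:=\frac{\delta V}{(k^1+k^2)D},\\ b^2:=-b^1:=yV,\qquad c^i:=\frac{\delta V^i}G.\end{gathered}\tag{4.21}$$

**Theorem 4.7.** *Suppose that $0<\mu_1-\mu_2<\sigma^2$. For all $\varepsilon\in(0,1)$, $\delta>0$, $\mu\in\mathbb R$ and $k^1_{0-},k^2_{0-}>0$, the price system and the plans $(b^i,k^i,c^i)$ in (4.21) form an equilibrium. It has the following properties.*

1. *The process $\widetilde S^i$ is a shadow price for investor $i$, and*
$$\varphi\widetilde S^1+(1-\varphi)\widetilde S^2=GD/\delta.$$
*In particular, the frictionless price $D/\delta$ lies between the bid and the ask in goods.*
2. *Shares are traded only on a Lebesgue null set of times. If the buyer holds the fraction $f$ of the investors' shares after a trade, the ask price in goods is*
$$\frac{\overline S}G=\frac{D}{\delta\,(1-\varepsilon(1-f))}.$$
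3. *The value of the bank account in goods is a constant multiple of $(k^1_t+k^2_t)\exp(\int_0^tr\,dt')$, where*
$$r=\delta+n\mu_1+(1-n)\mu_2-\sigma^2(1+vs).$$

*Proof.* By (3.3), $d(D/V)=r(D/V)\,dt$. This gives property 3 and shows that $\log G$ is of finite variation. Since $|C|\le\Lambda$, both shadow prices lie in $[\underline S,\overline S]$. The identity in property 1 is $k^1\widetilde S^1+k^2\widetilde S^2=V$ divided by $k^1+k^2$.

Whenever $\Gamma$ moves, $|C|=\Lambda$. The buyer's shadow price is then $\overline S$ and the seller's is $\underline S$. This gives property 2. Together with (4.17), it also gives the budget equation (2.1) and the last clearing condition in (2.2). The other two clearing conditions hold by definition.

The pessimist is solvent because $b^2,k^2\ge0$. For the optimist we need $y\le m\min(1,e^{-C})$, which is clear if $C\le0$. Along an arc,
$$\frac d{du}\log\frac y{1-\omega}=\theta_2>0,$$
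and $y/(1-\omega)\le\varphi$ at $m=\varphi$. Hence $y\le\varphi(1-m+y)$ if $C\ge0$. This is the inequality $y\le me^{-C}$. So both plans are admissible.

Now let $(b,k,c)$ be any admissible plan for investor $i$, and put $\widetilde V:=b+k\widetilde S^i\ge0$. Since $d_i\widetilde S^i=GD$, equations (2.1) and (4.16) give
$$d\widetilde V=k\widetilde S^i\sigma\beta_i\,(dW^i+\sigma\theta_i\,dt)-Gc\,dt-dJ$$
with a nondecreasing process $J$, and $\widetilde V_0\le V^i_0$. With $Z^i$ from (4.20), it follows that $Z^i\widetilde V+\int_0^\cdot Z^iGc\,dt$ is a nonnegative local supermartingale with initial value at most one. As $Z^iG=\delta e^{-\delta t}Y^i/c^i$, we obtain
$$E\int_0^\infty e^{-\delta t}\,Y^i_t\,\frac{c_t}{c^i_t}\,dt\le\frac1\delta.\tag{4.22}$$

Apply (4.22) to the admissible plan which never trades and consumes $k^i_{0-}D$. This shows that the negative part of $\log c^i$ is integrable. Its positive part is integrable because $c^i\le(k^1_{0-}+k^2_{0-})D$. Optimality now follows from (4.22) and
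$$\log c\le\log c^i+c/c^i-1.$$
The same argument applies to frictionless trading at the price $\widetilde S^i$, so this process is a shadow price. ∎

**Remark 4.8.** The optimist buys after a rise of $\omega$, which has positive exposure to the dividend, and sells after a fall. By property 2, at given holdings the price–dividend ratio is higher at her purchases than at her sales exactly if $\varphi<1/2$. In this sense the cost amplifies the response of transaction prices to dividend news while the optimist holds a minority of the investors' shares, and damps it while she holds a majority.

By property 3, the real interest rate has a singular component, which reflects the fees. Singular bond prices also occur in frictionless equilibria [17].

## 5. Market selection

The optimist's share of the investors' consumption is $\omega$. We say that she is *driven out* if $\omega_t\to0$, and that the pessimist is driven out if $\omega_t\to1$.

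Without costs, $c^1/c^2$ is proportional to $Y^1/Y^2$. So the pessimist is driven out if $\mu>(\mu_1+\mu_2)/2$, and the optimist if $\mu<(\mu_1+\mu_2)/2$. The following results concern the equilibrium of Theorem 4.7, and (4.1) remains in force.

**Theorem 5.1.** *Suppose that*
$$\mu_1-\mu_2\le\delta\varepsilon,\qquad\varepsilon\le\tfrac1{12},\qquad40\delta\varepsilon^2\le\sigma^2.$$
*Then the optimist never buys, and she is driven out almost surely. This holds for every true growth rate $\mu$, including $\mu=\mu_1$.*

*Proof.* Since $\gamma\le\rho\varepsilon$, (4.13) shows that $I^+$ is empty. So every upper end is singular and the optimist never buys.

We claim that $I^-=\mathbb R$. Suppose that a lower end is singular, and follow the arc over $0<\omega\le\omega_1:=4\Lambda m_+$. For $\varepsilon\le1/12$ we have $\Lambda e^{2\Lambda}\le\frac54\varepsilon$, hence $\omega_1\le m_-/2$. On this piece $y\ge m_-/2$ and $s\ge1>\gamma$. Since $\varphi-m\le\varepsilon(1-m_-)$, equations (4.6) and (4.7) give
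$$1-n\le\frac{4\rho\varepsilon(1-m_-)}{m_-}\,\omega_1=16\rho\varepsilon\Lambda e^{2\Lambda}(1-m_+)\le\frac{1-m}2.$$
Thus
$$\frac{dC}{d\omega}=\frac p{vm(1-m)}>\frac1{2m_+}.$$
So $C$ increases by more than $2\Lambda$, which is impossible. This proves the claim.

The frozen initial phase is therefore followed by at most one selling phase, which never ends. For $t>0$, the process $U=u^-(\psi)-u\ge0$ satisfies
$$dU=\sigma\,dW-\frac{\sigma^2}2\alpha\,dt+dL,$$
with $L=0$ in the initial phase.

Fix $\psi_1<\psi_{0-}$. On the arcs with $\psi\in[\psi_1,\psi_{0-}]$ we have $\alpha\ge-K$. Moreover $\alpha\to\infty$ uniformly as $U\to\infty$, because of the term $2\rho(m-\varphi)/y$. Define $F$ by $F(0)=0$ and $F'(U)=1+K'e^{-(K+1)U}$. For large $K'$ we have $F''-\alpha F'\le-1$ on these arcs.

On the event $\{\inf_t\psi_t\ge\psi_1\}$, Itô's formula gives, for $t\ge1$,
$$0\le F(U_t)\le F(U_1)+\sigma\int_1^tF'(U)\,dW-\frac{\sigma^2}2(t-1)+F'(0)L_t.$$
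The stochastic integral is $o(t)$, and $L$ is bounded on this event by (4.14). So the event is null. Hence $\psi_t\downarrow-\infty$ and $\omega_t\le m_+(\psi_t)\to0$. ∎

The assumptions hold, for example, if $\sigma=0.15$, $\delta=0.04$, $\varepsilon=0.05$ and $0<\mu_1-\mu_2\le0.002$. In this regime the optimist finds loans cheap but shares at the ask too expensive. She borrows to consume, sells shares after bad news, and never buys them back.

For fixed beliefs, Theorem 5.1 requires a cost of a certain size. Selection also fails for arbitrarily small costs, in a different way.

**Theorem 5.2.** *There are $c_0,\varepsilon_0>0$, depending only on $\mu_1-\mu_2$, $\sigma$ and $\delta$, with the following property. If $\varepsilon\le\varepsilon_0$ and*
$$\Big|\mu-\frac{\mu_1+\mu_2}2\Big|\le c_0\,\varepsilon^{2/3},$$
*then almost surely one of the investors is driven out. For all positive endowments, each of them is driven out with positive probability.*

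*Proof.* Let $h:=\Lambda^{1/3}$. All error terms below are uniform in $\varphi$.

*Step 1.* We determine the arcs for small $h$. Put $x:=y/w$ and $\beta:=\beta_1-\beta_2=p/(m(1-m))$. Then
$$m=\omega+xw,\qquad s=x+\beta(1+(1-\omega)x)(1-\omega x),$$
and $\beta_1=1+(1-m)\beta$, $\beta_2=1-m\beta$. The system (3.5) becomes
$$\begin{gathered}\dot C=-\beta,\qquad\dot x=x(1+(1-2\omega)s),\\ \dot\beta=2\beta_1\beta_2(\gamma-s)+\beta+(1-2m)\beta^2-2\rho\frac sx(1-e^{-C})(1-\varphi+\varphi e^C).\end{gathered}$$
Let $\omega_*\in(0,1)$ solve $\varphi=\omega_*+\gamma\omega_*(1-\omega_*)$, and set
$$a:=\gamma(1+(1-2\omega_*)\gamma)\ge\gamma(1-\gamma).$$

Start an orbit at $C=\Lambda$, $\beta=0$, $x=\gamma-r'$, with $r'$ of order $h$. On $u$-intervals of order $h$,
$$\dot x=a+O(h),\qquad\dot\beta=-2(x-\gamma)+O(h^2).$$
Hence $\beta$ returns to zero, transversally, at
$$C=\Lambda-\frac{4r'^3}{3a^2}+O(h^4).$$
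Put $r_*:=(\frac32a^2\Lambda)^{1/3}$. By the intermediate value theorem, some $r'=r_*+O(h^2)$ gives an arc with two regular ends. By Proposition 4.2 it is the arc of $\psi$. With $\xi:=(x-\gamma)/r_*$, we have $|\xi|\le1+O(h)$ on it, and
$$\begin{gathered}s-\gamma=r_*\xi+O(h^2),\qquad\beta=\frac{r_*^2}a(1-\xi^2)+O(h^3),\\ C=-\frac{r_*^3}{a^2}\Big(\xi-\frac{\xi^3}3\Big)+O(h^4).\end{gathered}\tag{5.1}$$
In particular, $\eta-\psi$ is bounded. The process $\eta$ has bounded coefficients, and its volatility $\sigma s$ is bounded away from zero.

*Step 2.* We construct a Lyapunov function near each of the two extreme allocations. Let $\chi=1$ refer to the region $\varphi\le h^3$, and $\chi=-1$ to the region $1-\varphi\le h^3$. In these regions (5.1) holds with the constant $a=\gamma(1+\chi\gamma)$ and the corresponding $r_*$.

Write $\mathscr D$ for the drift of an Itô process divided by $\sigma^2/2$. By assumption, $|2q-1|\le Kc_0h^2$. Equations (4.19) and (4.16) give
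$$\begin{aligned}\mathscr D\eta&=(2+\chi\gamma)(s-\gamma)+\chi(s-\gamma)^2+(2q-1)\gamma s+O(h^3),\\ \mathscr DC&=2(s-\gamma)+\chi\gamma\beta+O(h^3).\end{aligned}$$
The volatility of $C$ is $\sigma\beta$. Since $\gamma<1$,
$$\lambda_1:=\frac{2+\chi\gamma}{2(1+\chi\gamma)}>\frac34.$$
Choose $\lambda_0\in(\frac34,\lambda_1)$ and put
$$\Xi:=\chi\Big(\eta-\big(1+\tfrac12\chi\gamma\big)C\Big)+\frac{\lambda_0a^2}{2r_*^2}\,C^2.$$
This is an Itô process because $\eta$ and $C$ are. By (5.1),
$$\mathscr D\Xi=r_*^2\Big(\xi^2-\lambda_1(1-\xi^2)+\lambda_0\big(1-4\xi^2+\tfrac53\xi^4\big)\Big)+\chi(2q-1)\gamma s+O(h^3).$$
The bracket is convex in $\xi^2$. It equals $\lambda_0-\lambda_1<0$ at $\xi^2=0$ and $1-\frac43\lambda_0<0$ at $\xi^2=1$. Hence $\mathscr D\Xi\le-h^2/K$ if $c_0$ and $\varepsilon_0$ are small.

*Step 3.* Fix such an $\varepsilon$. There is a level $\eta_1>0$ such that, for either sign $\chi$, the drift of $\Xi$ is below a negative constant while $\chi\eta\le-\eta_1$. The difference $\Xi-\chi\eta$ and the volatility of $\Xi$ are bounded. So $e^{\lambda\Xi}$ is a supermartingale in this region for small $\lambda>0$.

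Choose $\eta_2>\eta_1$ large. From any stopping time at which $\chi\eta\le-\eta_2$, the process $\chi\eta$ then never returns to $-\eta_1$ with conditional probability at least $1/2$. On that event $\chi\eta\to-\infty$, by the law of large numbers for martingales.

By Step 1, $\eta$ leaves every bounded interval almost surely and reaches every level with positive probability. It follows that $|\eta_t|\to\infty$ almost surely, and that both signs occur with positive probability. ∎
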